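# Popular maximum matchings in $m^{4/3+o(1)}$ time in the Hospital Residents setting with classes of bounded depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Hospital Residents instances with strict preferences, $n$ vertices and $m$ edges, in which a hospital may put upper quotas on a laminar family of classes. The task is to find a maximum cardinality matching that loses no election against another maximum cardinality matching. The published algorithms run deferred acceptance on up to $n$ levels. They take $O(mn)$ time without classes and $O(mn^2)$ time with laminar classes.

We give a deterministic algorithm that takes $m^{1+o(1)}n^{1/3}$ time when all capacities are one. With arbitrary capacities and classes nested to depth $d$, it takes $m^{4/3+o(1)}d^{2/3}$ time. The same bounds hold for popularity amongst maximum weight matchings, for polynomially bounded integer weights. The algorithm predicts the levels by minimum cost flows, runs deferred acceptance near the prediction, and repairs the few remaining defects.

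## 1 Introduction

Suppose that a health authority has to place residents in hospitals. Both sides submit rankings, and each hospital limits its intake overall, by department, and by speciality within a department. The authority must place as many residents as possible. A stable matching may place only half that number, so stability cannot be required. The authority can still ask for a largest matching that the participants would not vote to replace by another largest matching. Such a *popular maximum matching* always exists [15, 18]. We ask how quickly one can be found.

Formally, let $G=(\mathcal R\cup\mathcal H,E)$ be a bipartite graph with $n$ vertices, $m$ edges and no isolated vertex. Every vertex ranks its neighbours strictly. A resident takes at most one hospital. A hospital $h$ has a laminar family of *classes* of its neighbours, given as a tree, and each class $C$ has an upper quota $q(C)$. The root class contains all neighbours of $h$, and its quota is the capacity of $h$. A *matching* must respect all quotas.

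This is the LCSM$^+$ model of Nasre and Rawat [18], the upper quota case of Huang's classified matchings [14]. In PCSM$^+$ the classes below the root form a partition. In HR$^+$ there are only root classes. In the stable marriage setting (SM) all capacities are one.

We use two more parameters. The *depth* $d$ is the largest number of classes of one hospital that contain the same resident, so $d=1$ in HR$^+$ and $d\le2$ in PCSM$^+$. The number of edges at hospitals of capacity at least two is $m'$.

**Voting:** A resident votes for the matching that gives her the better hospital. A hospital pairs the residents it would lose with those it would gain. It casts one vote for each pair and one for each unpaired resident. Several pairing rules have been proposed [3, 8, 18], and our output is popular amongst maximum matchings under all of them.

Our main result is a deterministic algorithm with running time
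$$m^{1+o(1)}\,(n+d^2m')^{1/3}.$$
It gives the following bounds for a popular maximum matching.

| Setting | Published bound | This paper |
|---|---|---|
| SM | $O(mn)$ [15] | $m^{1+o(1)}n^{1/3}$ |
| HR$^+$, PCSM$^+$ | $O(mn)$ [18] | $m^{4/3+o(1)}$ |
| LCSM$^+$ | $O(mn^2)$ [18] | $m^{4/3+o(1)}d^{2/3}$ |

Since $m\le n^2$ and $d\le n$, each row improves by a polynomial factor. The first bound is also below the $O(m\sqrt n)$ time of the Hopcroft–Karp algorithm [13], which ignores preferences. The same running time gives a matching that is popular amongst maximum weight matchings, for polynomially bounded integer weights.

**Techniques:** The algorithms in [15, 18] promote rejected residents through up to $n$ levels. We avoid visiting the levels one at a time, using three steps.

- The voting rule yields a map that is nonexpansive in the Euclidean norm. We alternate this map with minimum cost flow computations. After $t$ iterations we have a prediction of the levels with error $O(Q/t)$, where $Q=n\log m+d^2m'$.
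- We run deferred acceptance within $L$ levels of the prediction. A prediction with error $g$ leaves at most $g/L$ defects.
- We remove each defect in $O(m\log m)$ time, however many levels its rejection chain crosses.

Taking $t$ and $L$ near $Q^{1/3}$ balances the steps.

**Related Work:** The level construction is due to Kavitha [15], and Nasre and Rawat [18] extended it to laminar classes. Brandl and Kavitha [3] studied popularity with capacities, and Csáji, Király and Yokoi [8] studied it with matroid constraints. Csáji, Király, Takazawa and Yokoi [7] gave a polynomial time algorithm for popularity amongst maximum weight solutions under matroid constraints.

We write levels as integer shares of an edge, in the manner of discrete salaries [6] and weight splitting [11]. For fixed point and nonexpansive formulations of stable matching, see [9, 10]. Popularity was treated as a zero-sum game in [16].

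Our first step is Douglas–Rachford splitting [17] with its standard averaging analysis. It uses almost-linear time minimum cost flow [2, 5] and an interpolation argument in the style of Brezis and Strauss [4]. The count in the second step is modelled on [13]. The third step is inspired by the growing Euler tours of rotor walks [19].

**Organization:** Section 2 defines votes and choices. Section 3 gives a certificate of popularity. Section 4 computes the certificate and ends with a discussion. The appendix contains the data structure and the flow routines.

## 2 Votes and choices in the LCSM$^+$ problem

We call the residents *side 1* and the hospitals *side 2*. We regard a class as a set of edges, and give each resident one class of quota 1. After deleting the edges in classes of quota zero, we may assume that all quotas lie between 1 and $m$.

Sets are identified with their $0/1$ vectors. We write $E_v$ for the edges at $v$ and $x_v$ for the restriction of $x$ to $E_v$. All norms are Euclidean. We use a RAM with words of $O(\log m)$ bits.

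A set of edges is *$i$-feasible* if it respects the quotas of side $i$. These sets form a matroid, and their convex hull is
$$P_i=\{z\in[0,1]^E: z(C)\le q(C)\text{ for all classes $C$ of side }i\}.$$
Put $P=P_1\cap P_2$.

### 2.1 Popularity

Let $x,y$ be $i$-feasible and let $v$ be a vertex of side $i$. A *pairing* at $v$ is a set of disjoint pairs $(e,f)$ with $e\in y_v\setminus x_v$ and $f\in x_v\setminus y_v$. It is *admissible* if

- $x-f+e$ is $i$-feasible for every pair $(e,f)$, and
- $x+e$ is $i$-feasible for every unpaired $e\in y_v\setminus x_v$.

Let $\mathrm{vote}_v(e,f)$ be $+1$ if $v$ prefers $e$ to $f$, and $-1$ otherwise. Given matchings $x,y$ and a pairing at every vertex, the margin of $y$ over $x$ is
$$\Delta(y,x)=\sum_v\Big(|y_v|-|x_v|+\sum_{(e,f)\text{ paired at }v}\mathrm{vote}_v(e,f)\Big).$$

The correspondence **corr** of [18] processes classes from the leaves upwards. In each class it pairs the still unpaired edges in preference order, until one of the two sets is exhausted.

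This pairing is admissible. Suppose that a class $C$ contains $e\in y\setminus x$ but no partner of $e$. Then all of $(x\setminus y)\cap C$ was paired inside $C$, so $|x\cap C|<|y\cap C|\le q(C)$. The pairings in [3, 8] are admissible by their definitions.

**Definition 1.** Let $w\in\mathbb Z^E$. A maximum weight matching $x$ is *popular amongst maximum weight matchings* if $\Delta(y,x)\le0$ for every maximum weight matching $y$ and all admissible pairings.

Popular maximum matchings are the case $w=\mathbf 1$.

### 2.2 Choices

For each side fix distinct numbers $\eta_e\in\{\frac1{m+1},\dots,\frac m{m+1}\}$ that increase down every preference list of that side. Given *shares* $a\in\mathbb Z^E$, the *key* of $e$ is $a_e-\eta_e$. Thus a larger share is better, and preferences break ties.

Let $\mathrm{Ch}_i(a)$ be the $i$-feasible set of largest total key. It is chosen separately at each vertex. By the greedy algorithm,
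$$e\in \mathrm{Ch}_i(a)\iff a_e\ge1\text{ and $e$ is not spanned by the edges of larger key}.\tag{1}$$
Define $F_i(a)=a-\mathrm{Ch}_i(a)$.

**Lemma 1.**

1. Suppose that $a$ is raised by the same positive integer on a set $A$. Then the edges entering $\mathrm{Ch}_i(a)$ lie in $A$, the edges leaving it lie outside $A$, and no more leave than enter.
2. $F_i(a+\mathbf 1_e)-F_i(a)$ is zero or a standard unit vector.
3. $F_i(a+\mathbf 1)\le F_i(a)+\mathbf 1$.

*Proof.* For an edge in $A$, the set of edges of larger key can only shrink. For an edge outside $A$, it can only grow. Also $|\mathrm{Ch}_i(a)|$ is the rank of $\{e:a_e\ge1\}$, which cannot fall. With (1), this proves part 1.

For part 2 take $A=\{e\}$. Either the choice is unchanged, or $e$ enters and at most one edge leaves. For part 3 take $A=E$, so that nothing leaves. ∎

Let $\mathcal T_i$ be the tree whose leaves are the edges of $G$ and whose inner nodes are the classes of side $i$, together with a new root $\rho$. For an $i$-feasible set $x$, put the following arcs on $\mathcal T_i$.

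- A node has an arc to its parent if it is a class that is not full, or a leaf outside $x$.
- A node has an arc from its parent if it is a class, or a leaf in $x$.

A *source* is $\rho$ or a leaf outside $x$. A *target* is $\rho$ or a leaf in $x$. A *move* $e\to f$ is a directed path from a source to a target. It exists exactly when $x+e-f$ is $i$-feasible, where $\rho$ stands for no edge.

Given values $\kappa$ on the edges, put $\kappa_\rho=0$ and call $\kappa_e-\kappa_f$ the *gain* of the move. By local optimality in matroids, $x$ maximizes $\langle\kappa,\cdot\rangle$ over $P_i$ if and only if no move has positive gain.

The next lemma is proved in Appendix A.1.

**Lemma 2.** In $O(m\log m)$ time one can build a structure that stores $a$, the set $x=\mathrm{Ch}_i(a)$, and a set $A$ of marked edges. It supports these operations:

- change one share, or mark one edge;
- add the same integer to all marked shares;
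- find the least $k\ge1$, if any, with $\mathrm{Ch}_i(a+k\mathbf 1_A)\ne x$, and likewise for $a-k\mathbf 1_A$.

An operation that changes $\ell$ entries of $x$ reports them and takes $O((1+\ell)\log m)$ time.

## 3 A structural certificate of popularity

Fix weights $w\in\mathbb Z^E$ and put $W=(n+1)w+\mathbf 1$.

**Definition 2.** A pair $a,b\in\mathbb Z^E$ is an *equilibrium* if there is a set $x$ with
$$\mathrm{Ch}_1(a)=\mathrm{Ch}_2(b)=x,\qquad a+b=W+x.$$

**Illustrative example.** Take unit capacities and the edges $e_1=(r_1,h_1)$, $e_2=(r_1,h_2)$, $e_3=(r_2,h_1)$. Let both ends of $e_1$ rank it first. The only stable matching is $\{e_1\}$. For $w=\mathbf 1$ we have $W=(6,6,6)$. The shares $a=(3,4,3)$ and $b=(3,3,4)$ form an equilibrium with $x=\{e_2,e_3\}$.

**Lemma 3.** Let $x=\mathrm{Ch}_i(a)$ and $u=a-x/2$. For every $i$-feasible $y$ and every admissible pairing at a vertex $v$ of side $i$,
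$$\sum_{(e,f)}\mathrm{vote}_v(e,f)\le2\langle u_v,x_v-y_v\rangle .$$

*Proof.* In a pair $(e,f)$, the edge $f$ has the larger key. So $a_f\ge a_e$, and $a_f\ge a_e+1$ if $v$ prefers $e$. The pair therefore contributes $2(a_f-a_e)-1\ge\mathrm{vote}_v(e,f)$ to the right side.

An unpaired $e\in y\setminus x$ has $a_e\le0$, and an unpaired $f\in x\setminus y$ has $a_f\ge1$. Both contribute nonnegative amounts. ∎

**Theorem 1.** The set $x$ of an equilibrium is a maximum weight matching, and it is popular amongst maximum weight matchings.

*Proof.* The set $x$ is feasible for both sides, so it is a matching. Let $y$ be any matching, and fix admissible pairings. Sum Lemma 3 over all vertices. Since $(a-x/2)+(b-x/2)=W$,
$$\Delta(y,x)\le2\langle W,x-y\rangle+2(|y|-|x|)=2(n+1)\langle w,x-y\rangle .$$
Each edge of $x$ accounts for at most two votes against $y$, so $\Delta(y,x)\ge-2n$. As $w$ is integral, $y$ cannot be heavier than $x$. If the two weights are equal, then $\Delta(y,x)\le0$. ∎

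## 4 Popular maximum matchings in the LCSM$^+$ problem

The following is our main theorem.

**Theorem 2.** Let $G$ be an LCSM$^+$ instance with integer edge weights whose absolute values are bounded by a fixed polynomial in $m$. A maximum weight matching that is popular amongst maximum weight matchings can be computed deterministically in time $m^{1+o(1)}(n+d^2m')^{1/3}$.

For shares $a,b\in\mathbb Z^E$, we write $x=\mathrm{Ch}_1(a)$ and $y=\mathrm{Ch}_2(b)$ throughout this section. The *defect* of $(a,b)$ is
$$D(a,b)=(W+y-a-b,\ \ a+b-W-x)\in\mathbb Z^{E\times\{1,2\}} .$$
It is zero exactly at an equilibrium.

**Definition 3.** A *guide with error $g$* is a pair $p_1,p_2\in\mathbb R^E$ with $p_1+p_2=W$, for which some $\bar z\in[0,1]^E$ satisfies
$$\langle x-\bar z,\ a-x/2-p_1\rangle+\langle y-\bar z,\ b-y/2-p_2\rangle\ge-g\tag{2}$$
for all $a,b\in\mathbb Z^E$.

Put $Q=n\log(2m)+d^2m'$. The proof of Theorem 2 has three parts. The inputs to Lemmas 5 and 6 are assumed to be polynomially bounded.

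**Lemma 4.** For every power of two $t\le 2Q$, a polynomially bounded guide with error $O(Q/t)$ can be computed in time $t\,m^{1+o(1)}$.

**Lemma 5.** Given a guide with error $g$ and an integer $L\ge1$, in $O(mL\log m)$ time one can compute shares whose defect has at most $g/L$ nonzero entries, each equal to $\pm1$.

**Lemma 6.** Suppose that the defect is nonzero and has entries in $\{-1,0,1\}$. In $O(m\log m)$ time one can change the shares so that at least one nonzero entry becomes zero, and every other entry is unchanged or becomes zero. The quantity $\max_e\max(0,a_e,b_e,W_e)$ grows by at most 3.

*Proof of Theorem 2.* Let $t=L$ be a power of two between $Q^{1/3}$ and $2Q^{1/3}$. Lemmas 4 and 5 leave $O(Q/(tL))=O(Q^{1/3})$ nonzero defect entries. Remove them by Lemma 6. The shares stay polynomially bounded, by the last statement of that lemma and because $a+b\ge W-\mathbf 1$.

The result is an equilibrium, so Theorem 1 applies. The total time is $m^{1+o(1)}Q^{1/3}$. ∎

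### 4.1 Computing a guide

For a map $\Gamma$ on a Euclidean space, write
$$X(s)=s-\Gamma(s),\qquad U(s)=\tfrac12(s+\Gamma(s)).$$
If $\Gamma$ is nonexpansive, then
$$\langle X(s)-X(s'),U(s)-U(s')\rangle=\tfrac12\big(\|s-s'\|^2-\|\Gamma(s)-\Gamma(s')\|^2\big)\ge0.\tag{3}$$

We describe each vertex by such a map. The main point is that arbitrarily large shares can be represented by a vector of small norm. Residents count as vertices of capacity one.

**Lemma 7.** Every vertex $v$ of side $i$ has a linear map $\Lambda_v:\mathbb R^{E_v}\to\mathbb R^{N_v}$, where $N_v=O(|E_v|)$, and a nonexpansive map $\Gamma_v$ on $\mathbb R^{N_v}$ with $\Gamma_v(0)=0$, such that the following holds. For all $a\in\mathbb Z^E$, with $x=\mathrm{Ch}_i(a)$, there is a vector $s$ satisfying

1. $X(s)=\Lambda_vx_v$;
2. $\langle\Lambda_v(x_v-z_v),U(s)\rangle\le\langle x_v-z_v,\ a_v-x_v/2\rangle$ for all $z\in P_i$;
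3. $\|U(s)\|^2=O(\log(2m))$ if $v$ has capacity one, and $\|U(s)\|^2=O(d^2|E_v|)$ otherwise.

All the maps $\Gamma_v$ can be evaluated in $O(m\log m)$ total time.

*Proof.* **Capacity one.** Pad the list of $v$ with empty positions until its length is a power of two and at least two. Halve it recursively into intervals. The map $\Lambda_v$ has one coordinate $z(I)$ for each interval $I$ other than the whole list.

For sibling intervals $I,I'$ with $I$ first, put $(Js)_I=s_{I'}$ and $(Js)_{I'}=-s_I$. Then $J$ is orthogonal and skew-symmetric, and $J^2=-\mathrm{Id}$. Two distinct edges are separated by exactly one pair of siblings. Hence
$$\langle\Lambda_v\mathbf 1_e,J\Lambda_v\mathbf 1_f\rangle=\mathrm{vote}_v(e,f).$$

Take $\Gamma_v=-J$ and $s=\frac12(\mathrm{Id}-J)\Lambda_vx_v$. Then $X(s)=\Lambda_vx_v$ and $U(s)=-\frac12J\Lambda_vx_v$. This gives parts 1 and 3.

The left side of part 2 equals $\frac12\langle\Lambda_vz_v,J\Lambda_vx_v\rangle$. For integral $z$, this is half the vote if $z_v$ and $x_v$ are two distinct edges, and zero otherwise. So part 2 follows from Lemma 3 for integral $z$, and by linearity for all $z\in P_i$.

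**Larger capacity: the map.** Restrict all vectors to $E_v$. Let $\Lambda_v$ be the identity, and put
$$\Gamma(s)=\Gamma_v(s)=\int_0^1F_i(\lfloor s+\theta\mathbf 1\rfloor)\,d\theta .$$
This agrees with $F_i$ on integer vectors, so $\Gamma(0)=0$. As $\theta$ grows, each coordinate of the argument increases at most once. Sorting these events and using Lemma 2 evaluates the integral in the stated time.

By Lemma 1(2), $\Gamma$ preserves order. Since $\int_0^1\lfloor s+\theta\mathbf 1\rfloor d\theta=s$, the same statement gives
$$\sum_e(\Gamma(s)-\Gamma(s'))_e\le\sum_e(s-s')_e\qquad\text{for }s\ge s'.$$
Write $h(\theta)=F_i(\lfloor s+\theta\mathbf 1\rfloor)$. For real $k\ge0$, Lemma 1(3) gives
$$\Gamma(s+k\mathbf 1)-\Gamma(s)=\int_0^k\big(h(\theta+1)-h(\theta)\big)\,d\theta\le k\mathbf 1 .$$

Now take any $s,s'$, and let $s''$ be the coordinatewise maximum of $s$ and $s'+k\mathbf 1$. The vector $\Gamma(s'')-\Gamma(s'+k\mathbf 1)$ is nonnegative and is at least $\Gamma(s)-\Gamma(s')-k\mathbf 1$. Therefore
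$$\sum_e\big(\Gamma(s)_e-\Gamma(s')_e-k\big)^+\le\sum_e(s_e-s'_e-k)^+ .$$
Integrate over $k\ge0$, and add the same inequality with $s$ and $s'$ exchanged. The result is $\|\Gamma(s)-\Gamma(s')\|\le\|s-s'\|$.

**Larger capacity: the vector $s$.** Consider $\rho$ and the subtree of $v$ in $\mathcal T_i$, with the arcs determined by $x$. Put $a_\rho=0$. Label each leaf by its share. Label each inner node by the largest share of a source that reaches it.

No move has positive gain in keys, so $a_e\le a_f$ for every move $e\to f$. It follows that $\rho$ has label 0 and that labels never decrease along an arc.

Define new labels from the root down. The root keeps label 0. The difference between the label of a node and that of its parent is replaced by its sign. Let $s$ consist of the new labels of the leaves, and put $s_\rho=0$. Then $|s_e|\le d+1$.

Along an arc, an increase of $k$ has become an increase of $\min(1,k)$. So every move $e\to f$ satisfies
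$$\min(1,a_f-a_e)\le s_f-s_e\le a_f-a_e .$$
Thus equal shares stay equal and strict inequalities stay strict. No move has positive gain in the keys of $s$, so the choice from $s$ is again $x_v$. Hence $X(s)=x_v$ and $U(s)=s-x_v/2$, which gives parts 1 and 3.

The right inequality says that no move has positive gain for the values $a-s$. So $x_v$ maximizes $\langle a_v-s,\cdot\rangle$, which is part 2. ∎

Stack these maps over all vertices to obtain $\Lambda z=(\Lambda_vz_v)_v$ and a nonexpansive map $\Gamma$. Put $K=\Lambda P$.

Every $Z\in K$ has $\|Z\|^2=O(Q)$. Indeed its coordinates lie in $[0,1]$, each edge occurs in $O(\log(2m))$ of them, and $z(E)\le n$ on $P$.

For a stacked vector $U$, let $\Lambda^*_iU\in\mathbb R^E$ be the vector that equals $\Lambda_v^{\mathsf T}U_v$ on $E_v$, for each $v$ of side $i$. Let $\widehat W$ be the stacked vector with entry $W_e$ at the resident's one-element interval $\{e\}$, and zero elsewhere. Then $\langle\widehat W,\Lambda z\rangle=\langle W,z\rangle$.

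The next lemma is our only use of minimum cost flow. It is proved in Appendix A.2.

**Lemma 8.** For dyadic inputs with $O(\log m)$ bits per entry, each of the following takes deterministic time $m^{1+o(1)}$.

1. Compute the Euclidean projection onto $K$, to any fixed inverse polynomial accuracy.
2. Given $c\in\mathbb R^E$, compute polynomially bounded $c_1,c_2$ with $c_1+c_2=c$ and
$$\max_{P_1}\langle c_1,\cdot\rangle+\max_{P_2}\langle c_2,\cdot\rangle=\max_P\langle c,\cdot\rangle .$$

*Proof of Lemma 4.* Start with $s_0=0$. For $j=0,\dots,t-1$ define
$$U_j=U(s_j),\qquad Z_j=\mathrm{proj}_K\big(2\widehat W-2\Gamma(s_j)\big),\qquad s_j^+=U_j+Z_j/2 .$$
Compute $s_{j+1}$ on a fixed dyadic grid of inverse polynomial width, so that $\|s_{j+1}-s_j^+\|\le t^{-2}$. The exact vectors $Z_j$ appear only in the analysis. Since $\|U(s)\|\le\|s\|$, all iterates have norm $O(t\sqrt Q)$.

Let $\bar U$ be the average of the $U_j$. Split $c=W-\Lambda_1^*\bar U-\Lambda_2^*\bar U$ by Lemma 8(2), and output
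$$p_i=\Lambda_i^*\bar U+c_i\qquad(i=1,2).$$
Then $p_1+p_2=W$, and the time is $t\,m^{1+o(1)}$. The average of the $Z_j$ is $\Lambda\bar z$ for some $\bar z\in P$. We verify (2) for this $\bar z$.

Fix $a,b$. Let $s'$ stack the vectors of Lemma 7, for the shares $a$ at residents and $b$ at hospitals. Put $X'=X(s')$ and $U'=U(s')$. Let $z'$ maximize $\langle c,\cdot\rangle$ over $P$, and put $Z'=\Lambda z'$. The vector $\sigma=U'+Z'/2$ has $\|\sigma\|^2=O(Q)$. Define
$$\mathcal E(Z,U)=\langle X'-Z,U'-U\rangle+\langle Z-Z',\widehat W-U\rangle .$$
The two terms $\langle Z,U\rangle$ cancel, so $\mathcal E$ is affine in $(Z,U)$.

*A lower bound on $\mathcal E$.* Put $\delta_j=s_j-s_j^+$. Then
$$X(s_j)=Z_j+2\delta_j,\qquad 2\widehat W-2\Gamma(s_j)-Z_j=2(\widehat W-U_j+\delta_j).$$
Inequality (3) and the optimality of the projection give
$$\langle X'-Z_j-2\delta_j,\ U'-U_j\rangle\ge0,\qquad\langle Z_j-Z',\ \widehat W-U_j+\delta_j\rangle\ge0 .$$
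Adding these, we obtain
$$\mathcal E(Z_j,U_j)\ge2\langle s_j-s_j^+,\ \sigma-s_j^+\rangle\ge\|\sigma-s_j^+\|^2-\|\sigma-s_j\|^2 .$$
Replacing $s_j^+$ by $s_{j+1}$ changes the right side by $O(\sqrt Q/t)$. The sum over $j$ then telescopes. Since $\mathcal E$ is affine,
$$\mathcal E(\Lambda\bar z,\bar U)\ge-\frac{\|\sigma\|^2+O(\sqrt Q)}t=-O(Q/t).\tag{4}$$

*An upper bound on $\mathcal E$.* By Lemma 7(1),
$$\mathcal E(\Lambda\bar z,\bar U)=\langle x-\bar z,\Lambda_1^*(U'-\bar U)\rangle+\langle y-\bar z,\Lambda_2^*(U'-\bar U)\rangle+\langle\bar z-z',c\rangle .$$
By Lemma 7(2), replacing $\Lambda_1^*U'$ by $a-x/2$ and $\Lambda_2^*U'$ by $b-y/2$ cannot decrease this expression.

Also $\langle z',c\rangle\ge\langle x,c_1\rangle+\langle y,c_2\rangle$. So the last term is at most $-\langle x-\bar z,c_1\rangle-\langle y-\bar z,c_2\rangle$. Hence $\mathcal E(\Lambda\bar z,\bar U)$ is at most the left side of (2). Together with (4), this proves the lemma. ∎

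### 4.2 Deferred acceptance near the guide

*Proof of Lemma 5.* Maintain $b=W-F_1(a)$, and run the following procedure.

1. Set $a=\lfloor p_1\rfloor-L\mathbf 1$.
2. While some $e\in y\setminus x$ has $a_e<\lceil p_{1,e}\rceil+L$, increase $a_e$ by one.

There are at most $m(2L+1)$ increments. By Lemma 1, each changes at most one entry of $b$ and $O(1)$ entries of $x$ and $y$. Lemma 2 gives the time bound. Since $a+b=W+x$, the defect is $(y-x,\,0)$. It remains to bound $|x\oplus y|$.

The vector $a+y-x=W-F_2(W-F_1(a))$ is a nondecreasing function of $a$. An increment makes $a_e$ equal to the previous value of $a_e+y_e-x_e$. So once $e$ has been incremented, $y_e\ge x_e$ holds from then on.

At termination, therefore, every edge of $x\setminus y$ is at its lower limit, and every edge of $y\setminus x$ is at its upper limit. Writing $u=a-x/2$, we get
$$\langle y-x,u-p_1\rangle\ge L\,|x\oplus y| .$$

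On the other hand, $b-y/2-p_2=-(u-p_1)-(y-x)/2$. Substituting this into (2) gives
$$\langle y-x,u-p_1\rangle+\tfrac12\langle y-\bar z,y-x\rangle\le g .$$
Every term of the second inner product is nonnegative, because $\bar z\in[0,1]^E$. Hence $|x\oplus y|\le g/L$. ∎

### 4.3 Repairing a defect

*Proof of Lemma 6.* Let $D$ be the initial defect. Exchanging the names of the sides negates $D$ and swaps its halves. The argument below treats the sides alike, so we may assume that $D_o=1$ for some coordinate $o$. Call a coordinate $j$ a *hole* if $D_j=-1$.

Write the state as $\omega=(a,-b)$, and define
$$\Psi(\omega)=\big(W-F_2(b),\ F_1(a)-W\big)-D .$$
The defect of $\omega$ is $\Psi(\omega)-\omega+D$. So the initial state is a fixed point of $\Psi$. Lemma 1 gives two properties.

- ($\mathcal I_1$) Incrementing one coordinate of $\omega$ leaves $\Psi$ unchanged or increments one coordinate of $\Psi$.
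- ($\mathcal I_2$) $\Psi(\omega+\mathbf 1)\le\Psi(\omega)+\mathbf 1$.

**The rejection chain.** Put a token on $o$. In each step, increment the coordinate that holds the token. If $\Psi$ does not change, stop. Otherwise move the token to the coordinate where $\Psi$ increased, and stop if it is a hole.

While the token is at $j$, the defect is $D-\mathbf 1_o+\mathbf 1_j$. So when the chain stops, the defect has changed as required. The chain may be long, and we must shortcut it.

Cut the chain into *rounds*, each starting with the token at $o$. A round is *complete* if it ends with the token returning to $o$. Every round starts at a fixed point $\omega$ of $\Psi$.

By ($\mathcal I_1$) and ($\mathcal I_2$), we have $\Psi\le\omega+\mathbf 1$ as long as the state is at most $\omega+\mathbf 1$. So in one round the token arrives at each coordinate at most once. The round therefore increments a *set* of coordinates and has at most $2m$ steps.

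Call a set $S$ *closed at $\omega$* if $\Psi(\omega+\mathbf 1_S)\le\omega+\mathbf 1_S$. By monotonicity, the token stays inside every closed set that contains $o$.

**Claim 1.** If two consecutive complete rounds increment $S$ and then $S'$, then $S\subseteq S'$.

Let the first round start at $\omega$, and put $\omega''=\omega+\mathbf 1_S+\mathbf 1_{S'}$. Both are fixed points. Put
$$\omega'=\omega+\mathbf 1_{S\cap S'}=\max(\omega,\ \omega''-\mathbf 1).$$
Monotonicity and ($\mathcal I_2$) give $\Psi(\omega')\ge\omega'$. By ($\mathcal I_1$), the entries of $\Psi(\omega')-\omega$ sum to at most $|S\cap S'|$. Hence $\Psi(\omega')=\omega'$. So $S\cap S'$ is closed at $\omega$ and contains $o$. Therefore it contains $S$, which proves the claim.

**Fast rounds.** Let a round start at $\omega$. Let $S$ be the set of the previous round, or $\{o\}$ for the first round. A *fast round* has two steps.

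1. Increment all coordinates of $S$ at once.
2. While some $j\notin S$ has current value $\Psi_j>\omega_j$, add $j$ to $S$ and increment it.

By monotonicity and ($\mathcal I_2$), the resulting set $S^+$ is the least superset of $S$ that is closed at $\omega$.

**Claim 2.** The true round from $\omega$ is complete if and only if $\omega+\mathbf 1_{S^+}$ is a fixed point and $S^+$ contains no hole. In that case the round increments exactly $S^+$.

The token always stays in $S^+$. Suppose that the round is complete. Its set is closed, and it contains $S$ by Claim 1. So its set is $S^+$, and both conditions hold.

Conversely, suppose that both conditions hold. The token meets no hole. Incrementing all of $S^+$ raises the coordinate sum of $\Psi$ by $|S^+|$. By ($\mathcal I_1$), each of these increments must change $\Psi$, in whatever order they are made. So the chain does not stop during this round, which proves the claim.

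We execute fast rounds until the test of Claim 2 fails. We then undo the last fast round, rebuild the structures of Lemma 2, and finish the chain in at most $2m$ single steps.

The test is cheap. Holes are noticed as they enter $S$. Since $S^+$ is closed, the fixed point condition only requires equal coordinate sums. The entries of the defect sum to $|y|-|x|$, so it suffices to check that this number has its initial value.

**Termination.** Let $\mu$ be the initial value of $\max_e\max(0,a_e,b_e,W_e)$. Suppose that some $a_e\ge\mu+3$ after a complete round. The edge $f$ of largest key on side 1 then has $a_f\ge\mu+3$ and $x_f=1$.

The defect is still $D$, so $b_f=W_f+x_f+D_{(f,2)}-a_f$. This is negative, so $y_f=0$. The same equation held initially, and $a_f$ has risen by at least 3, so $b_f$ has fallen. Thus the token has visited both $(f,1)$ and $(f,2)$. But
$$D_{(f,1)}+D_{(f,2)}=y_f-x_f=-1,$$
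so one of them is a hole. This is a contradiction.

Hence $a\le(\mu+2)\mathbf 1$ and $b\ge W-\mathbf 1-a$ after every complete round. So there are finitely many rounds. At the end $a\le(\mu+3)\mathbf 1$, and $b$ has not increased.

**Running time.** Mark $A=\{e:(e,1)\in S\}$ on side 1 and $B=\{e:(e,2)\in S\}$ on side 2. Step 1 of a fast round is one operation of Lemma 2 on each side. As $S$ only grows, Step 2 makes at most $2m$ single increments in total.

We next count the changes of $x$. By Lemma 1, an edge that enters $x$ in Step 1 lowers $|A\setminus x|$. An edge that leaves in Step 1 does not affect this number, and no more leave than enter. Marking and incrementing one edge raises $|A\setminus x|$ by at most one, and changes at most two entries of $x$. So $x$ undergoes $O(m)$ changes in total. For $y$, apply Lemma 1 in reverse and use $|B\cap y|$.

A coordinate $(e,2)\notin S$ qualifies in Step 2 exactly when $a_e-x_e$ exceeds its initial value. This must hold after two increments of $a_e$. So we test it only when $x_e$ changes and after the first two increments of $a_e$. The coordinates $(e,1)$ are treated in the same way, using $b_e$ and $y_e$. There are $O(m)$ tests.

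Finally, consider a complete round that adds nothing to $S$, where $o$ counts as added in the first round. Every coordinate in $S$ has now been incremented at least twice, so $A=B$. The following rounds are then complete, with the same set $S$, until $x$ or $y$ changes. Lemma 2 finds that round and jumps to its start in $O(\log m)$ time.

Thus every round that we execute adds to $S$, directly follows one that does, or changes $x$ or $y$. There are $O(m)$ such rounds, and the total time is $O(m\log m)$. ∎

**Discussion:** The dependence on $d$ and $m'$ comes only from Lemma 7(3). A construction in which both $U(s)$ and the points of $K$ have squared norm $n^{1+o(1)}$, with equally fast evaluation and projection, would extend the SM bound to all LCSM$^+$ instances. We do not know whether almost-linear time is possible, even for SM. By Lemmas 5 and 6, it would be enough to compute a guide with error $m^{o(1)}$ in that time. Our results do not cover ties or lower quotas on classes.

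## A Appendix

### A.1 Proof of Lemma 2

Top trees [1] were used in [12] to maintain optimal bases of laminar matroids. We need a variant that can shift all marked keys together.

Store the marked keys relative to a common offset, and treat $\rho$ as unmarked. Moves are of four kinds, according to whether the source and the target are marked. A change of the offset shifts all gains of one kind equally. We show below how to maintain a best move of each kind.

This is enough. The least $k$ at which $x$ stops being optimal can be read off from the four best moves. After an update, we restore optimality by repeatedly applying a move of largest positive gain.

Each such move brings $x$ closer to the new optimum. To see this, add $m$ free elements of key zero and truncate the matroid to rank $m$. Feasible sets now correspond to bases, and moves to exchanges. In a best exchange, the target has the smallest key in a circuit and the source has the largest key in a cocircuit. Keys of edges are distinct and nonzero. So a removed edge is not in the optimum, and an added edge is in it. Hence at most $\ell$ moves are applied.

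Give the tree edge above a class $C$ the *slack* $q(C)-x(C)$, and the tree edge above a leaf $e$ the slack $1-x_e$. A tree edge can be traversed upwards exactly when its slack is positive.

A top tree on $\mathcal T_i$ is a binary hierarchy of connected clusters, each with at most two boundary nodes. The path between the boundary nodes is the *spine* of the cluster. Any path can be made the spine of the top cluster by $O(\log m)$ splits and joins [1].

For each cluster we store the minimum slack on its spine and two tables. The first table assumes that the spine edges of minimum slack are blocked upwards. The second assumes that no spine edge is blocked upwards. Each table records:

- whether each boundary node reaches the other;
- for each boundary node, the marked and the unmarked source of largest key that reach it;
- for each boundary node, the marked and the unmarked target of smallest key that it reaches;
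- a best move of each kind inside the cluster.

The two children of a cluster share one node, so its tables follow from theirs in constant time. For a child whose spine lies on the parent's spine, use the first table exactly when the parent's first table is being computed and the two minimum slacks agree. For any other child, and when querying the top cluster, use the first table exactly when the minimum slack is zero.

Adding a constant to all slacks on a spine changes neither table, so such additions can be propagated lazily. Inserting or deleting an edge of $G$ changes one leaf and adds $\mp1$ along its path to $\rho$. An exchange is a deletion followed by an insertion. Thus every move, change of one key, or marking takes $O(\log m)$ time. To build the structure, start from $x=\emptyset$ and apply at most $m$ moves. ∎

### A.2 Proof of Lemma 8

We use the following theorem of [2]. In a directed network with $M$ arcs and polynomially bounded integer demands, capacities and costs, an integral minimum cost flow can be computed deterministically in time $M^{1+o(1)}$.

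Take the trees $\mathcal T_1$ and $\mathcal T_2$. At each vertex of capacity one, replace the classes by the whole list and the nonempty intervals of Lemma 7, all with quota 1. Identify the two roots, and identify the two copies of each leaf. Direct side 1 away from the root and side 2 towards it. The arc above a class has its quota as capacity, and the arcs at a leaf have capacity 1.

This network has $O(m)$ arcs. Its circulations correspond to the points $z\in P$. Each coordinate of $\Lambda z$ is the flow on its own arc, or is identically zero.

**Projection.** We must minimize $\varphi(f)=\sum_\alpha(f_\alpha-\tau_\alpha)^2$ over circulations $f$. Here $\tau$ is the input, and the sum ranges over the $N=O(m)$ arcs that carry a coordinate. Let $\varepsilon$ be an inverse polynomial power of two such that all entries of $\tau$ are multiples of $\varepsilon$.

Let $\psi$ be the linear interpolation of $\xi^2$ at the points $0,\pm\varepsilon,\pm2\varepsilon,\pm4\varepsilon,\dots$. It is convex, and
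$$\xi^2\le\psi(\xi)\le2\xi^2+\varepsilon^2 .$$
Start from $f=0$. Repeatedly replace $f$ by a feasible circulation $f+\xi$ that minimizes
$$\langle\nabla\varphi(f),\xi\rangle+\sum_\alpha\psi(\xi_\alpha).$$
With one parallel arc for each linear piece, this is a minimum cost circulation problem with $O(m\log m)$ arcs. Its capacities and costs are multiples of $\varepsilon$. So the theorem applies after scaling, and the entries of $f$ remain multiples of $\varepsilon$.

The minimized expression is an upper bound on $\varphi(f+\xi)-\varphi(f)$. Let $f^*$ minimize $\varphi$. Comparing with the feasible step $(f^*-f)/2$ gives
$$\varphi(f+\xi)-\varphi(f^*)\le\tfrac12\big(\varphi(f)-\varphi(f^*)\big)+N\varepsilon^2 .$$
After $O(\log m)$ repetitions, $\varphi(f)-\varphi(f^*)\le3N\varepsilon^2$. Since $K$ is convex, this difference bounds the squared distance to the projection. Choosing $\varepsilon$ small enough proves part 1.

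**Splitting.** Put cost $-c_e$ on the arc entering leaf $e$, and compute a minimum cost circulation. Its residual network has no negative cycle. Add a new source joined to every node at cost zero. The distances from this source are optimal dual potentials.

These distances can be found by one more flow computation. Send one unit from the new source to every node, with all residual arcs given a capacity larger than the number of nodes. An optimal flow uses only arcs that are tight for the distances, and its support reaches every node. A search in the support therefore gives all distances.

Shift the potentials so that the root has potential zero. Move the conservation constraints at the leaves and at the root into the objective, using these potentials as multipliers. The problem separates into one optimization over $P_1$ and one over $P_2$, with objectives $c_1,c_2$ that sum to $c$. Since the multipliers are optimal, the two optimum values sum to $\max_P\langle c,\cdot\rangle$. ∎
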